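# A short proof of a generic uniform law of large numbers

Claude

*Autonomous unpublished manuscript*

### One cover and one majorant

Pötscher and Prucha (1994, theorem 4.5) prove a uniform law of large numbers for dependent and heterogeneous data on a totally bounded parameter space. Under equicontinuity, tightness-type and integrability conditions, it turns weak pointwise or local laws of large numbers into a weak uniform law, and strong local laws into a strong uniform law. It also gives equicontinuity of the mean functions. We prove the whole theorem, under its original assumptions, from one finite cover and one explicit bound on the oscillations of the summands. The proof uses no stochastic equicontinuity concept and no other uniform convergence theorem. An example shows that strong pointwise laws cannot replace the strong local laws.

*Key words:* Uniform laws of large numbers; Local laws of large numbers; Total boundedness

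## 1. Introduction

Generic uniform laws of large numbers (ULLNs) reduce the uniform convergence of an average of random functions to laws of large numbers for scalar sequences. They are useful because the dependence structure of the data enters only through those scalar laws. The econometrics literature makes this reduction in two ways. Andrews (1987) and Pötscher and Prucha (1989) start from *local* laws, which concern suprema and infima over small balls. They work on a compact parameter space and verify a first-moment continuity condition. Newey (1991) and Andrews (1992) start from *pointwise* laws and verify stochastic equicontinuity, on compact and on totally bounded spaces, respectively.

Pötscher and Prucha (1994), henceforth PP, compare the two methods and bring them together in their Theorem 4.5. We regard this as their main theorem, since most of their general theory enters its proof. The theorem assumes a totally bounded parameter space and an envelope that is uniformly integrable on average. Each summand is a finite sum of products. One factor is free of the parameter and bounded in mean on average. The other is asymptotically equicontinuous on sets that the data rarely leave.

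The goal of this paper is a simpler proof of that theorem. To see the idea, let $q_t(\theta)$ denote the summands. We cover the parameter space by finitely many balls $B_i$ and write down a random variable $v_t$, small in mean on average, such that

$$\sup_{B_i}q_t-\inf_{B_i}q_t\le v_t\qquad\text{for all } i .$$

On $B_i$ we may then replace $q_t(\theta)$, at a cost of at most $v_t$, by *any* random variable between the infimum and the supremum. A pointwise law applies to one such variable, the value at the center. A local law applies to another, the supremum. The two methods thus become two substitutions in the same inequality. Equicontinuity of the means follows by taking expectations in the same bound.

The ingredients are classical. Bracketing over a finite cover goes back to Wald (1949), Blum (1955) and DeHardt (1971). The closest earlier arguments are those of Pötscher and Prucha (1989) and PP, from which we take the split according to whether the data lie in a good set. The truncation of the envelope is the one in PP's Theorem 2.1; see also Andrews (1992). Our majorant plays the role that a Lipschitz bound plays in Andrews (1987) and Newey (1991). Related combinations of tightness and integrability appear in the laws of large numbers for normed spaces of Taylor and Wei (1979) and Ordóñez Cabrera (1997). Our contribution is an arrangement of these ingredients that makes the intermediate theory, and the separate treatment of the two methods, unnecessary.

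Section 2 states the theorem. Section 3 compares the proof with earlier ones and records two by-products. Section 4 treats, for completeness, PP's two theorems on random functions that need not be averages. Section 5 gives a counterexample. All proofs are in the appendix, and the proof of the main theorem relies on section 2 alone.

## 2. The uniform law of large numbers

### 2.1. Definitions and assumptions

Let $(\Theta,\rho)$ be a nonempty metric space with open balls $B(\theta',\delta)$, and let $(\Omega,\mathscr A,\mathrm P)$ be a probability space. For $t\ge1$ and $\theta\in\Theta$, let $q_t(\theta)$ be an integrable random variable. We adopt PP's convention that the suprema and infima of random functions occurring below are (a.s.) measurable.

For a sequence $x=(x_t)$ of integrable random variables, write

$$A_nx=n^{-1}\sum_{t=1}^n x_t,\qquad L_nx=A_nx-\mathrm EA_nx .$$

We say that $x$ obeys a weak [strong] law if $L_nx\to0$ i.p. [a.s.]. Put

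$$Q_n(\theta)=A_nq(\theta),\qquad \Delta_n=\sup_{\theta\in\Theta}|Q_n(\theta)-\mathrm EQ_n(\theta)|,\qquad d_t=\sup_{\theta\in\Theta}|q_t(\theta)| .$$

*Definition 2.1.* Weak [strong] *pointwise laws* hold if $(q_t(\theta))$ obeys a weak [strong] law for each $\theta$ in some dense set $\Theta_0\subseteq\Theta$. Weak [strong] *local laws* hold if there are positive radii $\delta_j\to0$ such that, for all $j$ and all $\theta'\in\Theta$, both $(\sup_{B(\theta',\delta_j)}q_t)$ and $(\inf_{B(\theta',\delta_j)}q_t)$ obey a weak [strong] law.

*Definition 2.2.* For $f:\Theta\to\mathbb R$, let

$$\mu(f,\delta)=\sup\{|f(\theta)-f(\theta')|:\rho(\theta,\theta')<\delta\}.$$

A sequence $f_n$ is *asymptotically uniformly equicontinuous* if $\limsup_n\mu(f_n,\delta)\to0$ as $\delta\to0$. It is *uniformly equicontinuous* if the same holds with $\sup_n$ in place of $\limsup_n$.

The next two assumptions are PP's Assumption 4.1 and their condition (4.4).

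*Assumption 2.1.* There are random elements $z_t$ of a measurable space $(Z,\mathscr Z)$ and sets $K_m\in\mathscr Z$, $m\ge1$, with the following properties.

(a) We have $q_t(\theta)=\sum_{k=1}^K r_{kt}(z_t)s_{kt}(z_t,\theta)$, with real $\mathscr Z$-measurable functions $r_{kt}$ and $s_{kt}(\cdot,\theta)$. The variables $R_t=\sum_{k=1}^K|r_{kt}(z_t)|$ satisfy $C=\sup_n\mathrm EA_nR<\infty$. For every $k$ and $m$,

$$\sup_{\theta'\in\Theta}\ \limsup_{t\to\infty}\ \sup_{z\in K_m}\ \sup_{\theta\in B(\theta',\delta)}|s_{kt}(z,\theta)-s_{kt}(z,\theta')|\to0\quad\text{as }\delta\to0. \tag{2.1}$$

(b) We have

$$\limsup_{n\to\infty}\ n^{-1}\sum_{t=1}^n\mathrm P(z_t\notin K_m)\to0\quad\text{as }m\to\infty. \tag{2.2}$$

*Assumption 2.2.* For some $p\ge1$,

$$\limsup_{n\to\infty}\ n^{-1}\sum_{t=1}^n\mathrm E\,d_t^p\mathbf 1(d_t>M)\to0\quad\text{as }M\to\infty. \tag{2.3}$$

### 2.2. Statement of the theorem

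**Theorem 2.1** (PP, theorem 4.5). *Let $(\Theta,\rho)$ be totally bounded and let Assumptions 2.1 and 2.2 hold.*

(a) *If weak pointwise laws or weak local laws hold, then $\Delta_n\to0$ i.p. If strong local laws hold, then $\Delta_n\to0$ a.s.*

(b) *The sequence $\mathrm EQ_n$ is asymptotically uniformly equicontinuous. If (2.1) and (2.2) hold with $\sup$ in place of $\limsup$, it is uniformly equicontinuous.*

## 3. A common approach to pointwise and local laws

### 3.1. Comparison with earlier proofs

The only earlier proof of the full statement that we know is PP's.¹ It draws on their Lemmas A.1 and A.2, Theorems 2.1, 3.1, 3.3, 4.1 and 4.2, Corollaries 4.3 and 4.4, and the argument for their Theorem 3.2. The following remark explains why these steps can be dropped.

*Remark 3.1.* (i) PP begin by moving the supremum over $\theta'$ in (2.1) inside the limit superior, which takes a covering argument of its own. We fix the cover first. Then (2.1) is needed at only finitely many centers, and no interchange is required.

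(ii) PP next bound the moduli of continuity of the $q_t$ in probability and convert this into a bound in mean. In the pointwise case they convert it back into a bound in probability for $Q_n$. We use one pathwise bound, (A.3), whose three terms have exactly the averaged means that the assumptions control.

(iii) PP then apply a stochastic Ascoli–Arzelà theorem in the pointwise case and a bracketing theorem in the local case, each with a new cover. We use the triangle inequality (A.4) in both cases. The majorant $v_t$ does not depend on the ball, so the number of balls never enters the error bound. This is why pointwise laws suffice for the weak conclusion.

(iv) Part (b) needs no further cover or estimate. We let the balls overlap enough that any two nearby points lie in a common ball.

¹ As PP explain in their section 4, the ULLN of Pötscher and Prucha (1989) treats local laws on a compact space, and Newey's version treats weak pointwise laws on a compact space. The weak version of Andrews passes through termwise stochastic equicontinuity and a generic convergence theorem, as in (ii) and (iii). PP's account, which we follow, refers to the 1989 manuscripts of Newey (1991) and Andrews (1992).

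### 3.2. Two by-products

The proof also shows which scalar laws are actually used.

**Corollary 3.1.** *Let $(\Theta,\rho)$ be totally bounded and let Assumptions 2.1 and 2.2 hold.*

(a) *Let $\Theta_0$ be dense in $\Theta$ and let $\delta_j\to0$ be positive. Suppose that for each ball $B=B(\theta',\delta_j)$ with $\theta'\in\Theta_0$, some sequence of random variables $y_t$ with $\inf_Bq_t\le y_t\le\sup_Bq_t$ obeys a weak law. Then $\Delta_n\to0$ i.p.*

(b) *Suppose that strong pointwise laws hold, and that $(R_t)$, $(\mathbf 1(z_t\notin K_m))$ and $(d_t\mathbf 1(d_t>M))$ obey strong laws for all positive integers $m$ and $M$. Then $\Delta_n\to0$ a.s.*

By (a), weak local laws for the suprema alone, or for the infima alone, suffice for the weak ULLN. Part (b) resembles PP's Theorem 4.6, which also supplements pointwise laws by laws for certain envelopes. Section 5 shows that the extra laws in (b) cannot all be omitted.

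## 4. Uniform convergence of general random functions

In this section $Q_n(\theta)$ is an arbitrary real random variable for each $n$ and $\theta$, the functions $\bar Q_n$ are nonrandom, and $\Delta_n=\sup_\Theta|Q_n-\bar Q_n|$. PP's two basic theorems for this setting also follow from a finite cover and the triangle inequality. Their proofs are essentially the standard ones [cp. Newey (1991), Andrews (1992) and PP], and we claim no novelty for them. Neither result is used for Theorem 2.1.

Consider the conditions

$$\limsup_n\mu(Q_n,\delta)\to0\ \text{ a.s.}\quad\text{as }\delta\to0, \tag{4.1a}$$

$$\limsup_n\mathrm P(\mu(Q_n,\delta)>\varepsilon)\to0\quad\text{as }\delta\to0,\text{ for each }\varepsilon>0. \tag{4.1b}$$

**Proposition 4.1** (PP, theorem 3.1). *Let $\bar Q_n$ be asymptotically uniformly equicontinuous.*

(a) *Suppose that $(\Theta,\rho)$ is totally bounded, that (4.1a) [(4.1b)] holds, and that $Q_n(\theta)-\bar Q_n(\theta)\to0$ a.s. [i.p.] for each $\theta$ in a dense set $\Theta_0$. Then $\Delta_n\to0$ a.s. [i.p.].*

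(b) *If $\Delta_n\to0$ a.s. [i.p.], then (4.1a) [(4.1b)] holds and $Q_n(\theta)-\bar Q_n(\theta)\to0$ a.s. [i.p.] for every $\theta$.*

**Proposition 4.2** (PP, theorem 3.2). *Let $(\Theta,\rho)$ be totally bounded, let $\bar Q_n=\mathrm EQ_n$ be finite, and suppose that*

$$\sup_{\theta'\in\Theta}\limsup_n\mathrm E\sup_{\theta\in B(\theta',\delta)}|Q_n(\theta)-Q_n(\theta')|\to0\quad\text{as }\delta\to0. \tag{4.2}$$

*Suppose there are positive radii $\delta_j\to0$ such that the supremum and the infimum of $Q_n$ over each ball $B(\theta',\delta_j)$ are integrable and, after centering at their means, tend to zero a.s. [i.p.]. Then $\Delta_n\to0$ a.s. [i.p.].*

## 5. A counterexample

Theorem 2.1 omits one natural implication, from strong pointwise laws to a strong ULLN. This implication is false, even if $\Theta$ and the $K_m$ are compact and $q_t$ is a fixed bounded continuous function of $(z_t,\theta)$. Like PP's Example 5, whose summands are discontinuous, our example uses averages that vanish in probability but not almost surely.

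*Example 1:* Let $\Theta=[0,1]$, $Z=[0,\infty)$ and $f(x)=\max\{0,1-|x-1|\}$. Take independent events $F_j$, $j\ge1$, with $\mathrm P(F_j)=1/j$, and put

$$z_t=j\,\mathbf 1_{F_j}\quad\text{for }2^{j-1}\le t<2^j,\qquad q_t(\theta)=f(z_t\theta).$$

Choose $K=1$, $r_{1t}=1$, $s_{1t}(z,\theta)=f(z\theta)$ and $K_m=[0,m]$. For $z\in K_m$ we have $|f(z\theta)-f(z\theta')|\le m|\theta-\theta'|$. Also $\mathrm P(z_t\notin K_m)\le1/m$ and $d_t\le1$. Hence Assumptions 2.1 and 2.2 hold, even with $\sup$ in place of $\limsup$.

Since $f$ vanishes at $0$ and on $[2,\infty)$, for each fixed $\theta$ the variable $q_t(\theta)$ is identically zero for all large $t$. Thus strong pointwise laws hold at every point. Because $q_t\ge0$, the infima over any ball also vanish for large $t$ and obey strong laws.

Now $\sup_\theta\mathrm Eq_t(\theta)\le\mathrm P(z_t\ne0)\to0$, so $\sup_\theta\mathrm EQ_n(\theta)\to0$. On $F_j$, however, $Q_n(1/j)\ge2^{j-1}/n>1/2$ for $n=2^j-1$. By the second Borel–Cantelli lemma, infinitely many $F_j$ occur a.s. Therefore $\limsup_n\Delta_n\ge1/2$ a.s. ∎

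## Appendix

We use one elementary fact. If $\Theta$ is totally bounded, $\Theta_0$ is dense and $r>0$, then finitely many balls of radius $r$ with centers in $\Theta_0$ cover $\Theta$. To see this, take a finite cover by balls of radius $r/2$ and move each center into $\Theta_0$ by less than $r/2$.

**Proof of Theorem 2.1.** We may take $p=1$, since $d_t\le d_t^p$ when $d_t\ge1$. The limit superior in (2.3) is finite for some $M$, so every $d_t$ is integrable. We discard the null set on which some $d_t$ is infinite.

*The majorant.* Fix $\varepsilon>0$. Choose a positive integer $M$, and then $m$, such that

$$\limsup_n n^{-1}\sum_{t=1}^n\mathrm E\,d_t\mathbf 1(d_t>M)<\varepsilon,\qquad \limsup_n n^{-1}\sum_{t=1}^n\mathrm P(z_t\notin K_m)<\varepsilon/M. \tag{A.1}$$

Choose $\delta>0$ such that the expression in (2.1) is less than $\varepsilon$ for every $k$. When working with local laws, take $\delta$ among the $\delta_j$. Unless pointwise laws are being used, put $\Theta_0=\Theta$.

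Pick $\theta_1,\dots,\theta_N\in\Theta_0$ whose balls of radius $\delta/2$ cover $\Theta$, and let $B_i=B(\theta_i,\delta)$. There are finitely many pairs $(i,k)$, so one index $t_0$ gives, for all of them,

$$|s_{kt}(z,\theta)-s_{kt}(z,\theta_i)|\le\varepsilon\qquad(t\ge t_0,\ z\in K_m,\ \theta\in B_i). \tag{A.2}$$

Let $w_{it}=\sup_{B_i}q_t-\inf_{B_i}q_t$. If $t\ge t_0$ and $z_t\in K_m$, then $w_{it}\le2\varepsilon R_t$ by (A.2). Otherwise we use $w_{it}\le2d_t\le2M+2d_t\mathbf 1(d_t>M)$. Hence, for all $i$ and $t$,

$$w_{it}\le v_t:=2\varepsilon R_t+2M\,\mathbf 1(t<t_0\text{ or }z_t\notin K_m)+2d_t\mathbf 1(d_t>M). \tag{A.3}$$

By (A.1), $\limsup_n\mathrm EA_nv\le c\varepsilon$, where $c=2C+4$ does not depend on $\varepsilon$.

*Part (a).* Put $y_{it}=q_t(\theta_i)$ under pointwise laws and $y_{it}=\sup_{B_i}q_t$ under local laws. In both cases $|q_t(\theta)-y_{it}|\le w_{it}$ for $\theta\in B_i$. Also $Y_n=\max_i|L_ny_i|$ tends to zero, i.p. under weak laws and a.s. under strong laws. From $L_nq(\theta)=L_ny_i+L_n(q(\theta)-y_i)$ we obtain

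$$\Delta_n\le Y_n+\max_iA_nw_i+\mathrm EA_nv. \tag{A.4}$$

Under weak laws, bound the middle term by $A_nv$. Since $\mathrm E\min(Y_n,1)\to0$, this gives $\limsup_n\mathrm E\min(\Delta_n,1)\le2c\varepsilon$.

Under strong local laws, each $w_i$ is a difference of two sequences obeying strong laws. Hence $\limsup_nA_nw_i=\limsup_n\mathrm EA_nw_i\le c\varepsilon$ a.s., and (A.4) gives $\limsup_n\Delta_n\le2c\varepsilon$ a.s.

Letting $\varepsilon\to0$ along a sequence proves both claims.

*Part (b).* Two points at distance less than $\delta/2$ lie in a common $B_i$. So (A.3) gives

$$\mu(\mathrm EQ_n,\delta')\le\mathrm EA_nv\qquad\text{for all } n \text{ and all }\delta'\le\delta/2,$$

which proves the first claim.

For the second claim, note that the first average in (A.1) is below $\varepsilon$ for all but finitely many $n$. Since each $d_t$ is integrable, enlarging $M$ makes it so for all $n$. The strengthened (2.2) then lets us choose $m$ so that the second average is below $\varepsilon/M$ for all $n$. The strengthened (2.1) lets us choose $\delta$ so that (A.2) holds with $t_0=1$. Thus $\sup_n\mathrm EA_nv\le c\varepsilon$, and the last display gives the claim. ∎

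**Proof of Corollary 3.1.** (a) In the preceding proof, take the centers in the given $\Theta_0$ and $\delta$ among the $\delta_j$. Let $y_i$ be the sequence provided for $B_i$. Then $|q_t(\theta)-y_{it}|\le w_{it}$ on $B_i$ and $Y_n\to0$ i.p. The argument for weak laws uses nothing else about $y_i$.

(b) Take $y_{it}=q_t(\theta_i)$. For $t\ge t_0$, $v_t$ is a fixed linear combination of the three sequences in the statement, so $L_nv\to0$ a.s. By (A.3) and (A.4), $\Delta_n\le Y_n+L_nv+2\mathrm EA_nv$. Hence $\limsup_n\Delta_n\le2c\varepsilon$ a.s., and we let $\varepsilon\to0$ along a sequence. ∎

**Proof of Proposition 4.1.** (a) Cover $\Theta$ by finitely many balls $B(\theta_i,\delta)$ with $\theta_i\in\Theta_0$. Then

$$\Delta_n\le\max_i|Q_n(\theta_i)-\bar Q_n(\theta_i)|+\mu(Q_n,\delta)+\mu(\bar Q_n,\delta).$$

In the a.s. case, let $n\to\infty$ and then $\delta\to0$ along a sequence. In the i.p. case, fix $\varepsilon>0$. For all small $\delta$ the inequality gives

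$$\limsup_n\mathrm P(\Delta_n>3\varepsilon)\le\limsup_n\mathrm P(\mu(Q_n,\delta)>\varepsilon),$$

and the right-hand side tends to zero with $\delta$.

(b) Pointwise convergence is immediate. The rest follows from $\mu(Q_n,\delta)\le2\Delta_n+\mu(\bar Q_n,\delta)$. ∎

**Proof of Proposition 4.2.** Given $\varepsilon>0$, choose $\delta_j$ for which the expression in (4.2) is less than $\varepsilon$. Cover $\Theta$ by finitely many balls $B_i$ of that radius. Let $U_{in}=\sup_{B_i}Q_n$ and $W_{in}=U_{in}-\inf_{B_i}Q_n$, so that $\limsup_n\mathrm EW_{in}\le2\varepsilon$. Since $|Q_n-U_{in}|\le W_{in}$ on $B_i$,

$$\Delta_n\le\max_i\big\{|U_{in}-\mathrm EU_{in}|+|W_{in}-\mathrm EW_{in}|\big\}+2\max_i\mathrm EW_{in}.$$

The first term tends to zero a.s. [i.p.], and the second has limit superior at most $4\varepsilon$. Let $\varepsilon\to0$ along a sequence. ∎
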